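\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\xs}{x^\star}
\newcommand{\Js}{J^\star}
\newcommand{\Racq}{R_T^{\mathrm{acq}}}
\DeclareMathOperator{\tr}{tr}

\title{The exact trade-off between cumulative and inference regret\\ in Gaussian process bandit optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploration is added to noisy Bayesian optimization (BO) to improve the point that is finally returned, and it is paid for in cumulative regret. We determine the exchange rate when the objective is drawn from a Mat\'ern prior with smoothness $\nu>2$ or from a squared-exponential prior. With $T$ evaluations and expected cumulative regret at most $B$, the least expected inference regret is $(1+o(1))\lambda\bar D^2/(4B)$ throughout the range $\sqrt T\ll B\ll T^{1-1/\nu}$. Here $\lambda$ is the noise variance and $\bar D$ is the expected number of coordinates of the maximizer that are off the boundary. For Mat\'ern priors, larger budgets give the order $T^{-(1-1/\nu)}$, with no logarithmic factor. A local exploration rule attains this frontier. We also determine what random sampling and greedy packing achieve: they can improve the inference regret exponent of GP-UCB if and only if $\nu>2+d/2$.
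\end{abstract}

\section{Introduction}
The theory of Bayesian optimization (BO) is mostly about the cumulative regret $R_T$ of the queries. For a smooth Gaussian process (GP) prior, standard algorithms are now known to reach the optimal order $\sqrt T$ up to logarithms \cite{scarlett18,iwazaki25,takeno26,zheng26}. Many users care more about the \emph{inference regret} $I_T$, the suboptimality of the one point that is returned \cite{wang17}.

Kim, Hong and Lee \cite{kim26} argue that these two goals call for different queries. They replace some acquisition queries by random or farthest-point queries, bound $I_T$ through the fill distance, and observe better recommendations in experiments. Their upper bounds never decay faster than $T^{-1/2}$, so they do not show that exploration gives a real gain. This leaves three questions. Does small cumulative regret \emph{force} a poor recommendation? How much accuracy can a given amount of regret buy? Is space filling a good way to spend it?

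\paragraph{This work.} We answer these questions in the Bayesian model. Every algorithm satisfies
\[
\E R_T\cdot \E I_T\ \ge\ \frac{\lambda\bar D^2}{4}-o(1),
\]
where $\lambda$ is the noise variance and $\bar D\le d$ is the expected dimension of the face of the domain that contains the maximizer. For a Mat\'ern prior, equality can be reached at every level of cumulative regret between $\sqrt T$ and $T^{1-1/\nu}$. The kernel enters the constant only through $\bar D$.

The quality of a recommendation is governed by the posterior covariance of the gradient at the maximizer. A query at distance $r$ from the maximizer gives information of order $r^2$ about that gradient, and it also costs regret of order $r^2$. Attaining the resulting bound is harder than proving it. The prior charges functions with nearly tied peaks, nearly flat peaks and nearly inactive constraints. The target risk can be close to $1/T$, so even polynomially rare functions of this kind must be accounted for.

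\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Lower bound.} We prove the product inequality for all algorithms (Theorem~\ref{thm:lower}). It shows that an algorithm with near-optimal cumulative regret has polynomially suboptimal inference regret.
\item \textbf{Exact frontier.} We give a local exploration rule that matches the constant, and we find the order of the frontier where it stops improving (Theorem~\ref{thm:frontier}).
\item \textbf{Rates for space filling.} For the scheme of \cite{kim26} with any acquisition function, we prove upper and lower bounds that identify when it helps (Theorem~\ref{thm:space} and Corollary~\ref{cor:ucb}).
\end{itemize}

\section{Background}
\subsection{Problem Statement}
We maximize $f$ over $\X=[0,1]^d$ from observations $y_t=f(x_t)+\epsilon_t$. A \emph{policy} chooses $x_t$ from earlier observations and an independent random seed, and it may depend on $T$. The history after round $t$, including the seed, is $\F_t$.

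\begin{assumption}\label{ass}
The objective is a centered GP whose kernel $k$ has unit variance and lengthscale $\ell$, and is either Mat\'ern with $\nu>2$ or squared-exponential (SE). The noise is i.i.d.\ $N(0,\lambda)$ with $\lambda>0$, independent of $f$.
\end{assumption}

Assumption~\ref{ass} holds throughout. For the SE kernel, $\nu$ denotes an arbitrary fixed number greater than $2$. The maximizer $\xs$ is almost surely unique. We put
\[
\Js=\{j:0<\xs_j<1\},\qquad D=|\Js|,\qquad \bar D=\E D .
\]
The prior has full support in $C(\X)$, so $\PP(D=d)>0$ and $\bar D>0$.

\subsection{Gaussian Processes and Bayesian Optimization}
Given $\F_t$, the objective is a GP with mean and variance
\[
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad
\sigma_t^2(x)=1-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x),
\]
where $k_t(x)=[k(x_i,x)]_{i\le t}$ and $K_t=[k(x_i,x_j)]_{i,j\le t}$. By \emph{GP-UCB} \cite{srinivas10} we mean the rule that maximizes $\mu_{t-1}+(\log T)\,\sigma_{t-1}$.

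\subsection{Evaluation Metric}
Let $\Delta(x)=f(\xs)-f(x)$ and $\hat x_T\in\arg\max_\X\mu_T$. Then $R_T=\sum_{t\le T}\Delta(x_t)$ and $I_T=\Delta(\hat x_T)$. Every $\F_T$-measurable point $z$ has $\E[\Delta(z)\mid\F_T]=\E[f(\xs)\mid\F_T]-\mu_T(z)$. Therefore
\begin{equation}\label{eq:bayes}
\E I_T\le \E\Delta(z),\qquad\text{and in particular}\qquad \E I_T\le \E R_T/T .
\end{equation}
Lower bounds on $\E I_T$ thus apply to every recommendation rule. Our object of study is the frontier
\[
\mathcal I(T,B)=\inf\{\E I_T:\ \text{policies with }\E R_T\le B\}.
\]

\subsection{The Trade-off: A Gap in Existing Theory}
Worst-case analysis cannot show a polynomial benefit from extra exploration. Over a ball of the reproducing kernel Hilbert space (RKHS), the minimax inference regret equals the minimax value of $R_T/T$ up to logarithms \cite{scarlett17,vakili21,li22}. This is why we use the Bayesian model in place of the RKHS model of \cite{kim26}. In that model, \eqref{eq:bayes} and \cite{zheng26} give $\E I_T=\tilde{\mathcal O}(T^{-1/2})$. For a Brownian prior this order is optimal \cite{wang20}, so some smoothness is needed for a trade-off to appear.

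Trade-offs between regret and identification are known for finitely many arms \cite{bubeck11,zhong21,qin24}. Products of regret with estimation error or interval length are studied in \cite{simchi23,geom26}. The closest precedent for our lower bound is the observation that regret controls information near a quadratic optimum. It is used in parametric pricing \cite{broder12,keskin14} and in Shamir's separation of regret from optimization error for quadratics \cite{shamir13}.

The two exponents that appear below, $1-1/\nu$ and $2(\nu-1)/(2\nu+d)$, are classical for adaptive and fixed designs over classes with one peak of prescribed curvature \cite{chen88,polyak90,belitser12,yoo19}. We borrow two-stage sampling from that literature, and symmetric differences from \cite{kiefer52}. Those results do not bound the risk under a GP prior, which guarantees neither curvature nor separation of peaks.

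\section{Exploration Schemes for Bayesian Optimization}
\subsection{Space-Filling Exploration}\label{sec:space}
In the scheme of \cite{kim26}, round $t$ is an exploration round with probability $p_t$, independently of everything else. The other rounds follow an arbitrary acquisition function. An exploration query is either uniform on $\X$ (\emph{random sampling}) or a point farthest from all earlier queries (\emph{greedy packing}). We write $e_T=\sum_{t\le T}p_t$, and $\Racq$ for the regret incurred in the acquisition rounds.

\subsection{Local Exploration}
Our rule first finds the peak and the face that contains it. It then spends the same regret on each principal direction of the peak. Set
\[
\alpha=\tfrac12\min\{1,\nu-2\},\qquad h=T^{-1/(2\nu)},\qquad \delta=h^{(1+\alpha)/2}.
\]
For $J\subset[d]=\{1,\dots,d\}$, a \emph{$J$-cube} of side $r$ is a subset of $\X$ in which the coordinates in $J$ range over intervals of length $r$ and the others are fixed. Its \emph{cells} are its $n_0^{|J|}$ congruent subcubes, where $n_0$ is the constant of Lemma~\ref{lem:poly}. An \emph{$N$-grid} queries the center of each cell $N$ times. We write $\nabla_J$ and $\nabla_J^2$ for derivatives in the coordinates $J$.

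\begin{algorithm}[ht]
\caption{Local exploration with budget $B$ and tolerances $\varepsilon,\varepsilon'\in(0,1]$}\label{alg}
\begin{enumerate}
\item \textbf{Screen.} Run GP-UCB for $\lceil Th^{\alpha/16}\rceil$ rounds. Let $\tilde x$ be the query with the smallest $\sigma_{t-1}(x_t)$.
\item \textbf{Pilot.} Query a $\lceil\sqrt T\rceil$-grid on a $[d]$-cube of side $h^{1/2}$ containing $\tilde x$. Let $\tilde\mu$ be the posterior mean.
\item \textbf{Select a face.} Freeze coordinate $j$ at $z_j=0$ if $\tilde x_j\le h$ and $\partial_j\tilde\mu(\tilde x)\le-\delta$. Freeze it at $z_j=1$ if $\tilde x_j\ge1-h$ and $\partial_j\tilde\mu(\tilde x)\ge\delta$. Let $J$ be the set of unfrozen coordinates. For $j\in J$, let $z_j$ be the projection of $\tilde x_j$ onto $[h,1-h]$. Let $Q$ be the $J$-cube of side $2h$ centered at $z$.
\item \textbf{Local grid.} Query a $\lceil\varepsilon B/h^2\rceil$-grid on $Q$.
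\item \textbf{Probe.} Let $v_i$ be orthonormal eigenvectors of $\hat A=-\nabla_J^2\tilde\mu(\tilde x)$, with eigenvalues $\hat a_i$. Query each point $z\pm\varepsilon hv_i$ exactly
$m_i=\big\lceil B/(\bar D\,\varepsilon^2h^2\max\{\hat a_i,\varepsilon'\})\big\rceil$ times.
\item \textbf{Commit.} Let $\check x$ maximize the current posterior mean over $Q$. Query $\check x$ in all remaining rounds.
\end{enumerate}
\end{algorithm}

Step 5 uses almost all of the budget and produces the sharp constant. Step 4 controls the higher derivatives and protects against flat peaks.

\section{Inference Regret Bounds}
All limits are taken as $T\to\infty$. The proofs are in the appendices.

\begin{theorem}[Lower bound for every policy]\label{thm:lower}
Every sequence of policies satisfies
\[
\liminf_{T\to\infty}\ \E R_T\cdot\E I_T\ \ge\ \frac{\lambda\bar D^2}{4}.
\]
For the Mat\'ern kernel there is also $c>0$ such that $\E I_T\ge cT^{-(1-1/\nu)}$ for every policy.
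\end{theorem}

\begin{theorem}[The frontier]\label{thm:frontier}
\leavevmode
\begin{enumerate}
\item[(i)] If $B/\sqrt T\to\infty$ and $B=o(T^{1-1/\nu})$, then
\[
\mathcal I(T,B)=(1+o(1))\,\frac{\lambda\bar D^2}{4B}.
\]
For the SE kernel this covers $\sqrt T\ll B\le T^{1-c}$ for every $c>0$.
\item[(ii)] For the Mat\'ern kernel there is $C_0$ such that, for large $T$ and uniformly over $B\ge C_0\sqrt T$,
\[
\mathcal I(T,B)\asymp \frac1B+T^{-(1-1/\nu)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Deploying the recommendation]
Suppose that the returned point will be used $N$ times, where $T\ll N\ll T^{2-2/\nu}$. The two theorems give
\[
\inf\E[R_T+NI_T]=(1+o(1))\,\bar D\sqrt{\lambda N}.
\]
Half of this loss should be incurred during the search.
\end{remark}

\begin{theorem}[Space-filling exploration]\label{thm:space}
Consider the scheme of Section~\ref{sec:space} with either exploration rule, any acquisition function, and $e_T\to\infty$. Let $\theta=2(\nu-1)/(2\nu+d)$. For the Mat\'ern kernel and large $T$,
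\[
\frac{c}{\E\Racq+e_T^{\theta}}\ \le\ \E I_T\ \le\ Ce_T^{-\theta},\qquad \E R_T\ge c\,e_T .
\]
For the SE kernel the same holds with $e_T$ in place of $e_T^\theta$ in the first inequality.
\end{theorem}

\begin{corollary}[When space filling helps]\label{cor:ucb}
GP-UCB alone has $\E I_T=T^{-1/2+o(1)}$. Add random sampling or greedy packing with $e_T=T^{\beta+o(1)}$, where $\beta\in(0,1]$ and $\limsup e_T/T<1$. Then
\[
\E I_T=\begin{cases}T^{-\max\{1/2,\ \beta\theta\}+o(1)},&\text{Mat\'ern},\\ T^{-\max\{1/2,\ \beta\}+o(1)},&\text{SE}.\end{cases}
\]
For the Mat\'ern kernel, some such schedule improves the exponent if and only if $\nu>2+d/2$.
\end{corollary}

\begin{remark}[Explicit rates]
For the SE kernel, $\epsilon$-greedy exploration improves $T^{-1/2}$ to $T^{-1+o(1)}$. For the Mat\'ern-$5/2$ kernel, $\theta=3/(5+d)\le1/2$, so space filling does not improve the exponent in any dimension. Local exploration gives $T^{-3/5}$ for that kernel in every dimension.
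\end{remark}

\begin{remark}[Use with any acquisition function]
Algorithm~\ref{alg} can itself be the exploration rule in Section~\ref{sec:space}. Run it as in the proof of Theorem~\ref{thm:frontier}(ii), on its own observations and with horizon $\lfloor e_T/2\rfloor$. Fewer exploration rounds than this occur with probability at most $e^{-e_T/8}$. By \eqref{eq:bayes}, $\E I_T=\mathcal O(e_T^{-(1-1/\nu)})$ for every acquisition function.
\end{remark}

\section{Conclusion}
For smooth GP priors, cumulative and inference regret are inversely proportional along the optimal frontier, with constant $\lambda\bar D^2/4$. Extra exploration is therefore necessary for an optimal recommendation. Space filling provides it at a nearly optimal price for the SE kernel, but not for Mat\'ern kernels. The results are asymptotic and assume a correctly specified prior. They do not give the constants at the two ends of the frontier, or the logarithmic order at which the SE frontier ends.

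\begin{thebibliography}{99}\small
\bibitem{scarlett18} J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. ICML, 2018.
\bibitem{iwazaki25} S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. NeurIPS, 2025.
\bibitem{takeno26} S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
\bibitem{zheng26} Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\bibitem{wang17} Z. Wang and S. Jegelka. Max-value entropy search for efficient Bayesian optimization. ICML, 2017.
\bibitem{kim26} H. Kim, J. Hong and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.
\bibitem{srinivas10} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
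\bibitem{scarlett17} J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
\bibitem{vakili21} S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.
\bibitem{li22} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
\bibitem{wang20} Z. Wang, V. Y. F. Tan and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327, 2020.
\bibitem{bubeck11} S. Bubeck, R. Munos and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. Theoret. Comput. Sci., 2011.
\bibitem{zhong21} Z. Zhong, W. C. Cheung and V. Y. F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. arXiv:2110.08627, 2021.
\bibitem{qin24} C. Qin and D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.
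\bibitem{simchi23} D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. AISTATS, 2023.
\bibitem{geom26} Optimal regret-inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557, 2026.
\bibitem{broder12} J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. Oper. Res., 2012.
\bibitem{keskin14} N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. Oper. Res., 2014.
\bibitem{shamir13} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem{chen88} H. Chen. Lower rate of convergence for locating a maximum of a function. Ann. Statist., 1988.
\bibitem{polyak90} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm., 1990.
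\bibitem{belitser12} E. Belitser, S. Ghosal and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. Ann. Statist., 2012.
\bibitem{yoo19} W. W. Yoo and S. Ghosal. Bayesian mode and maximum estimation and accelerated rates of contraction. Bernoulli, 2019.
\bibitem{kiefer52} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist., 1952.
\bibitem{kimpollard} J. Kim and D. Pollard. Cube root asymptotics. Ann. Statist., 1990.
\bibitem{aal} D. Armentano, J.-M. Aza\"is and J. R. Le\'on. On a general Kac--Rice formula for the measure of a level set. Ann. Appl. Probab., 2025.
\bibitem{aw} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{abbasi11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
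\end{thebibliography}

\appendix
\section{Background and Notations}
Constants $c,C>0$ depend only on $d,k,\lambda,\nu$ and may change from line to line. Let $\HH$ be the RKHS of $k$ on $\mathbb R^d$. Its norm is translation invariant and dominates the supremum norm. For the Mat\'ern kernel, $\HH$ is norm-equivalent to $W_2^{\nu+d/2}(\mathbb R^d)$, and for the SE kernel it embeds in that space. In both cases $\HH$ contains $\omega p$ for every polynomial $p$, where $\omega(x)=e^{-|x|^2/(2\ell^2)}$.

Put $\|g\|_t^2=\|g\|_\HH^2+\lambda^{-1}\sum_{i\le t}g(x_i)^2$. This is the squared RKHS norm of the posterior covariance. Hence, if $\Lambda$ is an $\F_t$-measurable linear combination of point derivatives of order at most two,
\begin{equation}\label{eq:var}
\operatorname{Var}(\Lambda f\mid\F_t)^{1/2}=\sup\{\Lambda g:\|g\|_t\le1\}.
\end{equation}
The same holds at bounded stopping times. Let $\sigma_{t,\gamma}(x)$ be the posterior standard deviation of $\partial^\gamma f(x)$.

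The spectral measure of $k$ has all moments of order below $2\nu$. So for some $\alpha'>\alpha$ and all $|\gamma|\le2$, the increments of $\partial^\gamma f$ have standard deviation at most $C|x-y|^{\alpha'}$, under the prior and under every posterior. By the theorems of Kolmogorov and Fernique, $M=\|f\|_{C^{2,\alpha}(\X)}$ satisfies $\E e^{cM^2}<\infty$. By Jensen's inequality, the same bound holds for $\|\mu_t\|_{C^{2,\alpha}}\le\E[M\mid\F_t]$.

We use a parameter $n\to\infty$, equal to $T$ except in the proof of Theorem~\ref{thm:space}, and set
\[
h=n^{-1/(2\nu)},\qquad L=\log n,\qquad \zeta=h^{\alpha/4},\qquad \eta=h^{\nu-\alpha/16}.
\]
An event is \emph{overwhelming} if its complement has probability $\mathcal O(n^{-p})$ for every $p$. Since $0\le\Delta\le2M$, such complements contribute negligibly to the expectations below, and we discard them.

\begin{lemma}[Local polynomial approximation]\label{lem:poly}
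(a) Let $\|g\|_\HH\le1$ and let $Q$ be a $J$-cube of side $r$. There is a polynomial $p$ of degree at most $m=\lfloor\nu\rfloor$ with $|\partial^\gamma(g-p)|\le Cr^{\nu-|\gamma|}$ on $Q$ for all $|\gamma|\le2$.

(b) There is a constant $n_0$ with the following property. If each cell of $Q$ contains at least $N$ of $x_1,\dots,x_t$ and $\|g\|_t\le1$, then
\[
\sup_Q|\partial^\gamma g|\le Cr^{-|\gamma|}(N^{-1/2}+r^\nu)\qquad\text{for all }|\gamma|\le2\text{ supported in }J .
\]
\end{lemma}
\begin{proof}
Split $g$ into its parts with frequencies above and below $1/r$. By Cauchy--Schwarz in the Fourier domain, derivatives of order $j\le2<\nu$ of the first part are at most $Cr^{\nu-j}$. Derivatives of order $m+1>\nu$ of the second part are at most $Cr^{\nu-m-1}$. A Taylor polynomial of the second part gives (a).

In (b), each cell has a point where $|g|\le\sqrt{\lambda/N}$. Equivalence of norms on polynomials gives $\sup_Q|\partial^\gamma p|\le Cr^{-|\gamma|}\sup_Q|p|$. Hence
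\[
\sup_Q|p|\le\sqrt{\lambda/N}+Cr^\nu+(C/n_0)\sup_Q|p| .
\]
Take $n_0\ge2C$ and use (a) again.
\end{proof}

\begin{lemma}[Confidence bounds]\label{lem:conf}
The following event is overwhelming, uniformly over policies and $t$: $M\le L$, and
\[
|\partial^\gamma(f-\mu_t)(x)|\le L\max\{\sigma_{t,\gamma}(x),1/n\}\qquad\text{for all }x\in\X,\ |\gamma|\le2 .
\]
By a union bound, so is its intersection over all $t\le n$.
\end{lemma}
\begin{proof}
Apply the Gaussian tail bound at $L/2$ standard deviations on a lattice of mesh $n^{-2/\alpha}$. The function $\sigma_{t,\gamma}$ is $\alpha$-H\"older with constant $C$, and the $C^{2,\alpha}$ norms of $f$ and $\mu_t$ are at most $L$ with overwhelming probability. Passing from the lattice to $\X$ therefore adds at most $CLn^{-2}$.
\end{proof}

\subsection{Geometry of the maximizer}
Let $A=-\nabla^2_{\Js}f(\xs)$ and define
\[
a^\star=\text{least eigenvalue of }A,\qquad b^\star=\min_{j\notin\Js}|\partial_jf(\xs)|,\qquad \kappa=\inf_{y\in\X\setminus\{\xs\}}\frac{\Delta(y)}{|y-\xs|^2}.
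\]
Empty minima are $+\infty$. Split $y-\xs$ into its coordinates $u$ in $\Js$ and $w$ outside $\Js$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Delta(y)=\sum_{j\notin\Js}|\partial_jf(\xs)||w_j|+\tfrac12u^\top Au+\mathcal O\big(M|y-\xs|^\alpha(|w|+|u|^2)\big).
\end{equation}
The product $s\zeta$ in the next lemma is what later removes all logarithmic factors.

\begin{lemma}[Degenerate maxima]\label{lem:geom}
(a) Almost surely $\xs$ is unique and $a^\star,b^\star,\kappa>0$.

(b) $\E(a^\star)^{-3/2}<\infty$.

(c) For all $s>0$,
\[
\PP(\kappa\le s,\ M\le L)\le CL^ds,\qquad \PP(\kappa\le s,\ \min\{a^\star,b^\star\}\le\zeta,\ M\le L)\le CL^ds\zeta .
\]
\end{lemma}
\begin{proof}
(a) A continuous GP on a compact metric space, all of whose increments have positive variance, has an almost surely unique maximizer \cite[Lemma~2.6]{kimpollard}.

For nondegeneracy we use a volume argument as in \cite{aal}. Let $F$ be a relatively open face of $\X$ with free coordinates $J$. The vector $\nabla f(x)$ is a nondegenerate Gaussian whose law does not depend on $x$. Hence $r^{-|J|}\operatorname{vol}\{x\in F:|\nabla_Jf(x)|\le r\}$ has bounded expectation. By Fatou's lemma, its lower limit as $r\to0$ is almost surely finite. A zero of $\nabla_Jf$ with singular Hessian $H$ would make this limit at least $\operatorname{vol}\{v:|Hv|<1\}=\infty$. So there is no such zero.

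For $j\notin J$, replace $\nabla_Jf$ by $(\nabla_Jf,\partial_jf)$ in the same quantity. Its expectation is now $\mathcal O(r)$, while a zero would make its lower limit positive. Thus $a^\star,b^\star>0$. Then $\kappa>0$ by \eqref{eq:taylor} and uniqueness.

(b, c) The field $\nabla_Jf$ on $F$ is Gaussian and $C^1$, has nondegenerate marginals, and has no degenerate zero. The weighted Kac--Rice formula \cite[Theorems~6.2 and~6.4]{aw} therefore gives
\begin{equation}\label{eq:rice}
\E\sum_{x\in F:\nabla_Jf(x)=0}W(x,f)=c_J\int_F\E\big[\,|\det\nabla_J^2f(x)|\,W(x,f)\ \big|\ \nabla_Jf(x)=0\big]\,dx
\end{equation}
for bounded continuous $W$, where $c_J$ is the density of $\nabla_Jf(x)$ at zero. Both sides define finite Borel measures on $F\times C(\X)$, so \eqref{eq:rice} extends to all Borel $W\ge0$. For a vertex it is trivial, with determinant $1$. If $\xs\in F$, then $\xs$ occurs in the sum.

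Fix $x\in F$ and let $q(y)=|y|^2\omega(y)$. Since $q\in\HH$, we can write $f=f_0-Zq(\cdot-x)$, where $Z\sim N(0,\|q\|_\HH^{-2})$ is independent of $f_0$. As $\nabla f(x)=\nabla f_0(x)$, this independence persists under the conditioning in \eqref{eq:rice}.

We have $-\nabla_J^2f(x)=-\nabla_J^2f_0(x)+2ZI$. The least eigenvalue $a$ of this matrix thus has a bounded conditional density, and $|a|^{-3/4}$ is integrable. When $a>0$,
\[
|\det\nabla_J^2f(x)|\,a^{-3/2}\le\|\nabla_J^2f(x)\|^{|J|-1}a^{-1/2}.
\]
The right side has bounded conditional expectation by H\"older's inequality. Summing \eqref{eq:rice} over faces proves (b).

For (c), put $\kappa_x(f)=\inf_{y\in\X\setminus\{x\}}(f(x)-f(y))/q(y-x)$, which may be $-\infty$. The event $\kappa\le s$ implies $0\le\kappa_{\xs}(f)\le Cs$. Since $\kappa_x(f)=\kappa_x(f_0)+Z$,
\[
\PP\big(0\le\kappa_x(f)\le Cs\mid f_0\big)\le Cs .
\]
On $\{M\le L\}$ the determinant in \eqref{eq:rice} is at most $CL^d$, which gives the first bound. If the Hessian also has an eigenvalue of modulus at most $\zeta$, the determinant is at most $CL^d\zeta$. For $j\notin J$, the event $|\partial_jf(x)|\le\zeta$ depends only on $f_0$ and has conditional probability at most $C\zeta$. These two facts give the second bound.
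\end{proof}

Call $f$ \emph{regular} if $M\le L$ and $\min\{a^\star,b^\star\}>\zeta$. This event has probability tending to one. Since $Lh^{\alpha/2}=o(\zeta)$, \eqref{eq:taylor} shows that for regular $f$ and large $n$,
\begin{equation}\label{eq:growth}
\Delta(y)\ge\zeta|y-\xs|^2/4\qquad\text{whenever }|y-\xs|\le h^{1/2}.
\end{equation}

\begin{lemma}[From gradient accuracy to regret]\label{lem:local}
(a) Let $\mathcal W$ be the event that some $y\in\X$ has $\Delta(y)\le\eta$ and $|y-\xs|>h$. Then $\PP(\mathcal W)\le CL^dh^{\nu-2+3\alpha/16}$.

(b) Let $t$ be deterministic, or a stopping time bounded by $n$. Let $Q$ be an $\F_t$-measurable $J$-cube, let $\check x$ maximize $\mu_t$ over $Q$, and put $Y=\nabla_J(f-\mu_t)(\check x)$. Let $s\in[h^{\nu-1},h^{1/2}]$ be deterministic. Suppose that, with overwhelming probability, $\partial_jf(x)$ has posterior standard deviation at most $s$ for all $x\in Q$ and $j\in J$. Define
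\[
\mathcal N=\{\xs\in Q,\ \Js\subset J,\ |\check x-\xs|\le h^{1/2}\}.
\]
Then $\E[\Delta(\check x);\mathcal N,\ f\text{ not regular}]=o(s^2)$. On an overwhelming event, if $\mathcal N$ holds and $f$ is regular, then
\begin{equation}\label{eq:quad}
\Delta(\check x)\le(\tfrac12+o(1))\,Y_{\Js}^\top A^{-1}Y_{\Js},\qquad |\check x-\xs|\le CLs/\zeta,
\end{equation}
with a deterministic $o(1)$. Consequently $\E[\Delta(\check x);\mathcal N]\le Cs^2$.
\end{lemma}
\begin{proof}
(a) On $\mathcal W$ we have $\kappa\le\eta/h^2$. If $f$ is also regular, then \eqref{eq:growth} and $\eta=o(\zeta h^2)$ force $|y-\xs|>h^{1/2}$, so $\kappa\le\eta/h$. Lemma~\ref{lem:geom}(c) gives
\[
\PP(\mathcal W)\le CL^d(\eta/h+\zeta\eta/h^2)\le CL^d\zeta\eta/h^2 .
\]

(b) By Lemma~\ref{lem:conf} we may assume $M\le L$ and $|\nabla_J(f-\mu_t)|\le CLs$ on $Q$. On $\mathcal N$ we have $\mu_t(\check x)\ge\mu_t(\xs)$, and hence
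\[
\kappa|\check x-\xs|^2\le\Delta(\check x)\le CLs|\check x-\xs| .
\]
It follows that $\Delta(\check x)\le CL^2s^2/\max\{\kappa,s\}$. Also $\kappa\le CL$, so $\max\{\kappa,s\}$ lies in one of $\mathcal O(L)$ dyadic ranges. By Lemma~\ref{lem:geom}(c), non-regular $f$ contribute at most $CL^{d+2}\zeta s^2$ in each range. Their total contribution is $o(s^2)$.

Now let $f$ be regular. For $j\in J\setminus\Js$,
\[
|\partial_j\mu_t(\check x)-\partial_jf(\xs)|\le CLh^{1/2}<\zeta,
\]
so the two derivatives are nonzero and have the same sign. If $\check x_j\ne\xs_j$, moving $\check x_j$ toward $\xs_j$ would increase $\mu_t$ inside $Q$. Thus $\check x-\xs$ is supported in $\Js$; call it $u$. First-order optimality on the convex set $Q$ gives
\[
0\le u^\top\nabla_{\Js}\mu_t(\check x)=-(1+o(1))\,u^\top Au-u^\top Y_{\Js}.
\]
Therefore $|A^{1/2}u|\le(1+o(1))|A^{-1/2}Y_{\Js}|$ and $\zeta|u|\le CLs$. With \eqref{eq:taylor} this proves \eqref{eq:quad}.

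Finally, $Y$ is a centered Gaussian vector given $\F_t$. H\"older's inequality and Lemma~\ref{lem:geom}(b) give, for every event $\mathcal A$,
\begin{equation}\label{eq:holder}
\E\big[|Y|^2/a^\star;\mathcal A\big]\le Cs^2\,\E\big[(a^\star)^{-3/2};\mathcal A\big]^{2/3}\le Cs^2 .
\end{equation}
This proves the last claim.
\end{proof}

\subsection{Screening by GP-UCB}
The next lemma follows the idea of localizing information gain \cite{iwazaki25,zheng26}. We need it with a failure probability smaller than every power of $T$, and with arbitrary queries interleaved.

\begin{lemma}[Screening]\label{lem:ucb}
Let $n=T$ and fix $\varrho>0$. For any policy, with overwhelming probability, every set $S\subset[T]$ of rounds that follow the GP-UCB rule satisfies
\[
\Delta(x_t)\le2L\sigma_{t-1}(x_t)\quad(t\in S),\qquad 2L\sum_{t\in S}\sigma_{t-1}(x_t)\le T^\varrho\sqrt{|S|}.
\]
\end{lemma}
\begin{proof}
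By \eqref{eq:var}, $(1+T/\lambda)^{-1/2}\le\sigma_t\le1$. The first claim follows from Lemma~\ref{lem:conf} and the choice of $x_t$. Fix a dyadic $s\in[1/T,1]$. Rounds in $S$ with $\sigma_{t-1}(x_t)\in(s,2s]$ query the set $U=\{\Delta\le4Ls\}$. Partition $\X$ into equal cubes of side $r\asymp(s/L)^{1/\nu}$.

\emph{Each cube has fewer than $K=\lceil L^2/s^2\rceil$ such rounds.} We use the determinant argument of \cite{abbasi11}. Suppose $t_1<\dots<t_K$ are such rounds in one cube. Rescale the cube to unit size, let $\psi_i$ be the vector of monomials of degree at most $m$ at $x_{t_i}$, and put $V_i=I+\sum_{j<i}\psi_j\psi_j^\top$.

By \eqref{eq:var}, some $g$ with $\|g\|_{t_i-1}\le1$ has $g(x_{t_i})>s$. Its polynomial from Lemma~\ref{lem:poly}(a) is bounded on the cube, so its coefficient vector $v$ is bounded. Moreover,
\[
v^\top V_iv\le C+2\lambda+CKr^{2\nu}\le C,\qquad v^\top\psi_i\ge s/2 .
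\]
Hence $\psi_i^\top V_i^{-1}\psi_i\ge cs^2$, and $(1+cs^2)^K\le\det V_{K+1}\le(CK)^C$. This reads $e^{cL^2}\le e^{CL}$, which fails for large $T$.

\emph{With overwhelming probability, $U$ meets at most $T^\varrho$ cubes.} For the SE kernel, choose $\nu$ in this proof so large that the total number $C(TL)^{d/\nu}$ of cubes is at most $T^\varrho$.

For the Mat\'ern kernel, take a coarser partition with side $\rho\asymp\min\{1,(L^2s)^{1/\nu}\}$. Each coarse cube meets at most $CL^{3d/\nu}$ fine cubes. It suffices to show that $U$ meets $\mathcal O(L^2)$ coarse cubes, which is trivial if $L^2s\ge1$. Otherwise, divide the coarse cubes into $2^d$ classes by the parity of their indices, and fix a class with centers $z_i$.

Let $\phi$ be smooth, with $0\le\phi\le1$, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. The functions $\phi_i=\rho^\nu\phi((\cdot-z_i)/\rho)$ have disjoint supports. For integers $j\ge0$,
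\[
\Big\|\sum_ic_i\phi_i\Big\|_{W_2^j}^2\le C_j\,\rho^{2\nu+d-2j}\sum_ic_i^2 .
\]
Interpolation gives $\|\sum_ic_i\phi_i\|_\HH^2\le C\sum_ic_i^2$. Hence $k-c^2\sum_i\phi_i\otimes\phi_i$ is a covariance for some $c>0$. So $f$ has the law of $f_0+c\sum_iZ_i\phi_i$, where the $Z_i$ are independent standard normals, independent of the continuous field $f_0$.

Let $X_i$ be the maximum of $f/(c\rho^\nu)$ over cube $i$. Given $f_0$, the $X_i$ are independent normals of unit variance. A cube that meets $U$ has $X_i\ge\max_jX_j-C/L$. We may assume that the class has more than $L^2$ cubes, and choose $y$ with $\sum_i\PP(X_i>y\mid f_0)=L^2$. Then $\max_jX_j>y$ except with probability $e^{-L^2}$.

The normal tail $\bar\Phi$ satisfies $\bar\Phi(x-C/L)\le C'\bar\Phi(x)+e^{-L^2/4}$ for all $x$, as one sees by treating $x\le L$ and $x>L$ separately. There are polynomially many cubes, so $\sum_i\PP(X_i>y-C/L\mid f_0)=\mathcal O(L^2)$. By Chernoff's bound, $\mathcal O(L^2)$ indices exceed $y-C/L$, except with probability $e^{-L^2}$. This proves the claim.

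Level $s$ therefore contributes at most $2s\min\{|S|,T^\varrho L^2/s^2\}\le2LT^{\varrho/2}\sqrt{|S|}$ to the sum of standard deviations. There are $\mathcal O(L)$ levels, and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: reduction to the gradient covariance.}
Realize all policies on one probability space with the same $f$. After round $T$, append the first $\lceil\log T\rceil$ terms of a fixed dense sequence in $\X$ as extra queries, and let $t=T+\lceil\log T\rceil$. Put $\iota_t=\E[\Delta(\hat x_t)\mid\F_t]$. Then $\E\iota_t\le\E I_T$ by \eqref{eq:bayes}, and $\E R_t\le\E R_T+C\log T$.

Lemma~\ref{lem:poly}(b), applied to arbitrarily fine fixed partitions, shows that $\sup_\X\sigma_t\to0$. Hence $\E\|f-\mu_t\|_{L_2}^2\to0$. Also $\E\|f-\mu_t\|_{C^{2,\alpha}}\le2\E M$, and $C^{2,\alpha}$ embeds compactly in $C^2$. So $\|f-\mu_t\|_{C^2}\to0$ in probability.

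Let $\hat J$ be the set of free coordinates of $\hat x_t$, and put $\hat A=-\nabla_{\hat J}^2\mu_t(\hat x_t)$ and $Y=\nabla_{\hat J}f(\hat x_t)$. Since $\nabla_{\hat J}\mu_t(\hat x_t)=0$, the law of $Y$ given $\F_t$ is $N(0,\Sigma)$ for some $\Sigma$. By Lemma~\ref{lem:geom}(a), $\hat x_t\to\xs$ and $\hat A\to A$ in probability, and the two points lie in the same open face with probability tending to one. There $Y=-(A+o(1))u$ and $\Delta(\hat x_t)=\frac12u^\top(A+o(1))u$, with $u=(\hat x_t-\xs)_{\Js}$.

Fix $\varepsilon\in(0,1)$. It follows that the event
\[
G_t=\big\{\hat A\succ0,\ \ \Delta(\hat x_t)\ge\tfrac{1-\varepsilon}2Y^\top\hat A^{-1}Y\big\}
\]
has probability tending to one. A nonnegative quadratic form in a centered Gaussian vector has second moment at most three times its squared mean. So on $\{\hat A\succ0\}$, Cauchy--Schwarz gives
\[
\iota_t\ge\tfrac{1-\varepsilon}2\Big(1-\sqrt{3\,\PP(G_t^c\mid\F_t)}\Big)\tr(\hat A^{-1}\Sigma).
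\]
Every subsequence has a further subsequence along which $\|f-\mu_t\|_{C^2}$ and $\PP(G_t^c\mid\F_t)$ tend to zero almost surely. It suffices to argue along the latter. Then, almost surely,
\begin{equation}\label{eq:iota}
\iota_t\ge\big(\tfrac{1-\varepsilon}2-o(1)\big)\tr(A^{-1}\Sigma).
\end{equation}

\paragraph{Step 2: regret bounds the information.}
Fix an outcome with $D\ge1$, and put $g(x)=\chi(x)A^{1/2}(x-\xs)_{\Js}\in\mathbb R^D$. First let $\chi:\X\to[0,1]$ be continuous, with $\chi(\xs)=1$ and sufficiently small support. Then \eqref{eq:taylor} gives $|g|^2\le(2+\varepsilon)\Delta$ on $\X$.

By Weierstrass's theorem, we may replace $\chi$ by a uniformly close function $\omega p$ that still equals $1$ at $\xs$. Since $|x-\xs|^2\le\Delta(x)/\kappa$, the new components $g_i$ satisfy
\[
g_i\in\HH,\qquad \nabla_{\Js}g_i(\xs)=A^{1/2}\mathbf e_i,\qquad \sum_ig_i^2\le2(1+\varepsilon)\Delta\ \text{ on }\X,
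\]
where the $\mathbf e_i$ are the coordinate vectors. These functions depend on $f$ but not on $t$. Such dependence is allowed, because \eqref{eq:var} is a deterministic identity for each design and evaluation point.

With $v_i=A^{-1/2}\mathbf e_i$, \eqref{eq:var} gives
\[
v_i^\top\Sigma v_i\,\|g_i\|_t^2\ge\big(v_i^\top\nabla_{\Js}g_i(\hat x_t)\big)^2\to1 .
\]
By the inequality between the harmonic and arithmetic means,
\[
\tr(A^{-1}\Sigma)=\sum_iv_i^\top\Sigma v_i\ge\frac{(1-o(1))D^2}{\sum_i\|g_i\|_t^2}\ge\frac{(1-o(1))D^2}{\sum_i\|g_i\|_\HH^2+2(1+\varepsilon)R_t/\lambda}.
\]
Together with \eqref{eq:iota}, this gives $\liminf(R_t+\log T)\iota_t\ge\frac{1-\varepsilon}{1+\varepsilon}\lambda D^2/4$ almost surely. The bound is trivial when $D=0$.

\paragraph{Step 3: expectations.}
By Cauchy--Schwarz and Fatou's lemma, and since $\varepsilon$ is arbitrary,
\[
(\E R_T+C\log T)\,\E I_T\ge\Big(\E\sqrt{(R_t+\log T)\iota_t}\Big)^2\ge\lambda\bar D^2/4-o(1).
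\]
With $\E I_T\le\E R_T/T$, this forces $\E R_T\ge c\sqrt T$. The term $C\log T$ is therefore negligible, and the first claim follows.

\paragraph{Step 4: the Mat\'ern floor.}
Choose a constant $K$ such that $G=\{D=d,\ M\le K,\ \kappa\ge1/K\}$ has probability $3p>0$. For $r\in(0,1]$ put
\[
V_r=\sum_{t\le T}|x_t-\xs|^2\,\mathbf 1\{|x_t-\xs|_\infty\le r\}.
\]
We claim that every policy satisfies
\begin{equation}\label{eq:floor}
\E I_T\ge\frac{c}{r^{2-2\nu}+\E[V_r;G]}.
\end{equation}
Let $s$ be the posterior standard deviation of $\partial_1f(\hat x_T)$. Bounding the Gaussian density gives $\PP(|\partial_1f(\hat x_T)|<ps)\le p$. Combining this with Markov's inequality, the following three events hold together with probability at least $p$:
\[
G,\qquad |\partial_1f(\hat x_T)|\ge ps,\qquad V_r\le\E[V_r;G]/p .
\]
On their intersection, $I_T\ge|\hat x_T-\xs|^2/K\ge c|\partial_1f(\hat x_T)|^2\ge cs^2$.

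If $|\hat x_T-\xs|\ge r/2$, then $I_T\ge cr^2\ge cr^{2\nu-2}$. Otherwise, take $g(x)=\mathbf e_1^\top(x-\xs)\,\phi((x-\xs)/r)$, with $\phi$ from Lemma~\ref{lem:ucb}. Then $\partial_1g(\hat x_T)=1$, and Sobolev scaling gives $\|g\|_T^2\le Cr^{2-2\nu}+V_r/\lambda$. By \eqref{eq:var}, $s^2\ge\|g\|_T^{-2}$. This proves \eqref{eq:floor}.

Taking $r=T^{-1/(2\nu)}$ and using $V_r\le dTr^2$ gives the second claim. \qed

\section{Proof of Theorem~\ref{thm:frontier}}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds we analyze Algorithm~\ref{alg} with $n=T$ and
\[
\sqrt T\le B\le T^{1-1/\nu}=Th^2=h^{2-2\nu}.
\]
We work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:ucb}. The tolerances $\varepsilon,\varepsilon'$ are fixed. Constants $C$ do not depend on them, while $o(\cdot)$ and $\mathcal O(\cdot)$ may.

\paragraph{Step 1: screening and pilot.}
Apply Lemma~\ref{lem:ucb} with $T^\varrho=h^{-\alpha/32}$. Screening costs at most $2\sqrt T$ and gives $\Delta(\tilde x)\le\eta$. The pilot has expected cost at most $C\sqrt T$. Since $T^{-1/4}=h^{\nu/2}$, Lemmas~\ref{lem:poly}(b) and~\ref{lem:conf} give
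\begin{equation}\label{eq:pilot}
|\nabla(f-\tilde\mu)(\tilde x)|\le CLh^{(\nu-1)/2}=o(\delta),\qquad
\|\nabla^2(f-\tilde\mu)(\tilde x)\|\le CLh^{(\nu-2)/2}=o(\zeta).
\end{equation}

\paragraph{Step 2: the selected face.}
Note that $Lh=o(\delta)$. By \eqref{eq:pilot}, $f$ increases with nonzero slope toward the frozen value of each frozen coordinate, throughout $\{x\in\X:|x-\tilde x|_\infty\le2h\}$. Let $x'$ be $\tilde x$ with its frozen coordinates moved to their frozen values. Then
\[
x'\in Q,\qquad \Delta(x')\le\eta .
\]
Off $\mathcal W$ we have $|\tilde x-\xs|\le h$. Each frozen coordinate then has $\partial_jf(\xs)\ne0$, so $\xs_j=z_j$. Hence $\Js\subset J$ and $\xs\in Q$. Thus the event $\mathcal N$ of Lemma~\ref{lem:local} holds off $\mathcal W$.

Let $\mathcal G=\{f\text{ regular}\}\setminus\mathcal W$, so that $\PP(\mathcal G)\to1$. Since $\delta=o(\zeta)$, every $j\notin\Js$ is frozen on $\mathcal G$. With \eqref{eq:pilot} and $Lh^\alpha=o(\zeta)$, we get
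\begin{equation}\label{eq:face}
J=\Js\quad\text{and}\quad\|\hat A-A\|=o(\zeta)\qquad\text{on }\mathcal G .
\end{equation}

\paragraph{Step 3: the cost of local queries.}
If $\tilde x\pm h\mathbf e_j\in\X$, then Taylor's formula and $\Delta(\tilde x)\le\eta\le h^2$ give $\pm\partial_jf(\tilde x)\le(1+M)h$. Let $J'=\{j:\tilde x_j\in[h,1-h]\}$. Using the freezing rule for the second bound, we obtain
\[
|\partial_jf(\tilde x)|\le(1+M)h\quad(j\in J'),\qquad |\partial_jf(\tilde x)|\le2\delta\quad(j\in J\setminus J').
\]
Put $\mathcal E=\{J\setminus J'\neq\emptyset\}$. Comparing points of $Q$ with $x'$ gives
\[
\sup_Q\Delta\le C(1+M)h^2+C\delta h\,\mathbf 1_{\mathcal E}.
\]

To bound $\PP(\mathcal E)$, round the coordinates of $\tilde x$ in $J'$ to multiples of $h$, and the others to the nearest endpoint of $[0,1]$. For each value of $J'$ there are at most $Ch^{-|J'|}$ possible results $y$. On $\mathcal E$, we have $|\nabla_{J'}f(y)|\le CLh$ and $|\partial_jf(y)|\le3\delta$ for some $j\notin J'$. For fixed $y$ this has probability at most $C(Lh)^{|J'|}\delta$. Hence $\PP(\mathcal E)\le CL^d\delta$. Since $\delta^2h=h^{2+\alpha}$,
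\begin{equation}\label{eq:cost}
\E\sup_Q\Delta\le Ch^2,\qquad \E\big[\sup_Q\Delta;\mathcal E\big]=o(h^2).
\end{equation}

The local grid therefore has expected cost at most $C\varepsilon B$. The probe makes $\mathcal O(B/h^2)$ queries in $Q$, so its expected cost on $\mathcal E$ is $o(B)$. Off $\mathcal E$ we have $z=x'$, and \eqref{eq:pilot} with $\eta=o(h^2)$ gives
\[
\Delta(z+\varepsilon hv_i)+\Delta(z-\varepsilon hv_i)\le\varepsilon^2h^2(\hat a_i+o(1)).
\]
Each direction thus costs at most $(1+o(1))B/\bar D$. By \eqref{eq:face}, $\E|J|\to\bar D$. The probe has expected cost at most $(1+o(1))B$.

\paragraph{Step 4: the order of the error, and part (ii).}
Let $\tau$ be the last round before the algorithm commits. By Lemma~\ref{lem:poly}(b) and $B\le h^{2-2\nu}$, there is a constant $C_1\ge1$ such that, with $s=C_1(\varepsilon B)^{-1/2}$,
\begin{equation}\label{eq:grid}
|\nabla_Jg|\le s,\qquad\|\nabla_J^2g\|\le s/h\qquad\text{on }Q,\text{ whenever }\|g\|_\tau\le1 .
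\end{equation}
We have $s\ge h^{\nu-1}$ and $s=\mathcal O(h^{\nu/2})$, so Lemma~\ref{lem:local}(b) applies.

Since $\mu_\tau(\check x)\ge\mu_\tau(x')$, Lemma~\ref{lem:conf} gives $\Delta(\check x)\le\eta+CLsh$. By Lemma~\ref{lem:local}(a),
\begin{equation}\label{eq:wide}
\E[\Delta(\check x);\mathcal W]\le CL^{d+1}h^{\alpha/8}s^2=o(1/B).
\end{equation}
Adding the bound on $\mathcal N$ gives $\E\Delta(\check x)\le C/(\varepsilon B)$. Committing therefore costs at most $CT/(\varepsilon B)$ in expectation.

This step did not use the probe. For part (ii), omit the probe, take $\varepsilon=1$, and use a budget parameter $B'\in[\sqrt T,c_0Th^2]$. For a small constant $c_0$, the algorithm commits before round $T$. We obtain $\E R_T\le C_0B'$ for a constant $C_0$, and $\E I_T\le C/B'$ by \eqref{eq:bayes}. Given any $B\ge C_0\sqrt T$, choose $B'=\min\{B/C_0,c_0Th^2\}$. This proves (ii).

\paragraph{Step 5: the constant, and part (i).}
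Now include the probe. Since $B=o(Th^2)$, we have $\tau=o(T)$. Since $B/\sqrt T\to\infty$, the costs above add up to
\begin{equation}\label{eq:total}
\E R_T\le(1+C\varepsilon+o(1))B .
\end{equation}
Let $Y=\nabla_J(f-\mu_\tau)(\check x)$. By \eqref{eq:wide} and Lemma~\ref{lem:local}(b),
\[
\E\Delta(\check x)\le(\tfrac12+o(1))\,\E[Y^\top A^{-1}Y;\mathcal G]+o(1/B).
\]
We split the expectation using the $\F_\tau$-measurable event $\mathcal S=\{\hat A\succeq\varepsilon'I,\ |\check x-z|\le\varepsilon h\}$.

On $\mathcal G\setminus\mathcal E$, \eqref{eq:growth} gives $|z-\xs|^2\le4\eta/\zeta=o(h^2)$, and \eqref{eq:quad} gives $|\check x-\xs|=\mathcal O(Lh^{\nu/2}/\zeta)=o(h)$. Hence $\mathcal G\setminus\mathcal S\subset\mathcal E\cup\{a^\star\le2\varepsilon'\}$ for large $T$. By \eqref{eq:holder} and $\PP(\mathcal E)\to0$,
\[
\limsup B\,\E[Y^\top A^{-1}Y;\mathcal G\setminus\mathcal S]\le\Xi:=C\varepsilon^{-1}\,\E\big[(a^\star)^{-3/2};a^\star\le2\varepsilon'\big]^{2/3}.
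\]

On $\mathcal S$, let $\|g\|_\tau\le1$ and $g_\pm=g(z\pm\varepsilon hv_i)$. Then $m_i(g_+^2+g_-^2)\le\lambda$, so $|g_+-g_-|\le\sqrt{2\lambda/m_i}$. The mean value theorem and the Hessian bound in \eqref{eq:grid} give
\[
|v_i^\top\nabla_Jg(\check x)|\le\frac{\sqrt{2\lambda/m_i}}{2\varepsilon h}+2\varepsilon s\le\sqrt{\frac{\lambda\bar D\hat a_i}{2B}}+C\sqrt{\frac\varepsilon B}.
\]
By \eqref{eq:var}, it follows that on $\mathcal S$,
\[
B\,\E[Y^\top\hat A^{-1}Y\mid\F_\tau]\le\sum_{i\le|J|}\Big(\sqrt{\lambda\bar D/2}+C\sqrt{\varepsilon/\max\{\hat a_i,\varepsilon'\}}\Big)^2 .
\]
The right side is bounded uniformly in $T$. By \eqref{eq:face}, bounded convergence and $\E[1/a^\star]<\infty$, its expectation is at most $\lambda\bar D^2/2+C\sqrt\varepsilon+o(1)$. On $\mathcal G$, \eqref{eq:face} also gives $A^{-1}\preceq(1+o(1))\hat A^{-1}$. Combining the two cases with \eqref{eq:bayes},
\[
\limsup B\,\E I_T\le\frac{\lambda\bar D^2}4+C\sqrt\varepsilon+\Xi .
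\]
By \eqref{eq:total}, running the algorithm with budget parameter $B/(1+2C\varepsilon)$ ensures $\E R_T\le B$ for large $T$. Let $\varepsilon'\to0$, which sends $\Xi$ to zero by Lemma~\ref{lem:geom}(b). Then let $\varepsilon\to0$. This gives $\limsup B\,\mathcal I(T,B)\le\lambda\bar D^2/4$. \qed

\section{Proof of Theorem~\ref{thm:space}}
Let $N_T$ be the number of exploration rounds, and let $h_{X_T}=\sup_{x\in\X}\min_{t\le T}|x-x_t|$ be the fill distance. As observed in \cite{kim26}, a greedy packing query is at distance at least $h_{X_T}$ from all earlier queries. The exploration points of that rule are therefore $h_{X_T}$-separated, and $h_{X_T}\le CN_T^{-1/d}$.

\paragraph{Upper bound and cost.}
Choose $h\asymp e_T^{-1/(2\nu+d)}$ with $1/h$ an integer, and put $n=h^{-2\nu}$. Partition $\X$ into cubes of side $h$. With overwhelming probability, each cell of each cube contains at least $ce_Th^d\asymp n$ queries. For random sampling this is Chernoff's bound. For greedy packing, Chernoff's bound gives $N_T\ge e_T/2$, and then each cell contains at least $c(h/h_{X_T})^d$ queries.

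On this event, at least $ce_T$ queries are at distance $1/4$ or more from $\xs$. So $R_T\ge c\kappa e_T$, and $\E R_T\ge ce_T$.

By Lemma~\ref{lem:poly}(b), $\sigma_{T,\gamma}\le Ch^{\nu-|\gamma|}$ on $\X$. Lemma~\ref{lem:conf} then gives $I_T\le CLh^\nu\le\eta$. Hence $\E[I_T;\mathcal W]=o(h^{2\nu-2})$ by Lemma~\ref{lem:local}(a). Off $\mathcal W$ we have $|\hat x_T-\xs|\le h$. Lemma~\ref{lem:local}(b), with $Q=\X$ and $s=Ch^{\nu-1}$, gives $\E I_T\le Ch^{2\nu-2}\le Ce_T^{-\theta}$.

\paragraph{Lower bound.}
Since $N_T$ is independent of $f$, we have $\E R_T\le\E\Racq+Ce_T$. The SE bound follows from Theorem~\ref{thm:lower}.

For the Mat\'ern kernel, apply \eqref{eq:floor} with $r=e_T^{-1/(2\nu+d)}$. On $G$, the acquisition rounds contribute at most $K\Racq$ to $V_r$. Random exploration queries are independent of $f$, so they contribute at most $Ce_Tr^{d+2}$ in expectation.

For greedy packing, take a corner cube of side $1/4$ at distance at least $1/4$ from $\xs$. On $G$ it contains at most $N_T+16K\Racq$ queries, so $h_{X_T}\ge c(1+N_T+\Racq)^{-1/d}$. By separation, at most $C\big(1+r^d(1+N_T+\Racq)\big)$ exploration points enter $V_r$, and each contributes at most $dr^2$.

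For both rules,
\[
\E[V_r;G]\le C\big(1+e_Tr^{d+2}+\E\Racq\big).
\]
Since $e_Tr^{d+2}=r^{2-2\nu}=e_T^\theta$, the claim follows. \qed

\section{Proof of Corollary~\ref{cor:ucb}}
Lemma~\ref{lem:ucb} allows interleaved queries, so $\E\Racq\le T^{1/2+o(1)}$. With overwhelming probability, a fixed positive fraction of the rounds are acquisition rounds. By the same lemma, the acquisition query with the smallest $\sigma_{t-1}(x_t)$ then has regret at most $T^{-1/2+o(1)}$. By \eqref{eq:bayes}, $\E I_T\le T^{-1/2+o(1)}$.

Without exploration, Theorem~\ref{thm:lower} gives the matching lower bound. With exploration, combine these estimates with both sides of Theorem~\ref{thm:space}, letting $\nu\to\infty$ for the SE kernel. Finally, $\theta>1/2$ is equivalent to $\nu>2+d/2$. \qed

\end{document}
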